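\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Heavy-Tailed Initialization Gives Global Convergence Beyond the NTK Regime, with a Sharp Dependence on Data Uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outside the Neural Tangent Kernel (NTK) regime, gradient descent (GD) on deep residual networks is known to approach stationarity, at a speed linked to the minimum distance $h_{\min}$ between inputs. These guarantees give neither zero loss nor a rate in terms of $h_{\min}$. In this paper, we prove both for residual networks with an entrywise saturating normalization such as $\tanh$. The depth is arbitrary, the blocks may be any polynomially smooth maps, including attention, and all parameters are trained in the mean-field scaling. We show that GD converges linearly to a global minimizer, for all distinct inputs and all labels, if the embedding is drawn from any rotation-invariant heavy-tailed law, the residual branches start at zero, and the network is wide enough. With a data-dependent embedding, width equal to the sample size suffices and all other weights may start anywhere. For tail index $\nu$, the training time is $h_{\min}^{-(\nu+1)}$ up to logarithms, and we prove that no smaller exponent holds for all sample sizes. For Gaussian initialization, no such exponent exists. Finally, we give an example in which the dynamics we analyze is polynomially faster than its own linearization.
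\end{abstract}

\section{Introduction}

Gradient descent fits deep networks to arbitrary training sets, even when their features change substantially along the way. Most proofs of global convergence exclude such change, because they keep the Jacobian close to its initial value. A theory for the feature-learning regime needs another reason why the Jacobian does not degenerate. It should also say how the geometry of the data enters the training time.

\citet{wanggu} took a general step in this direction, later developed by \citet{wang26}. For analytic residual networks trained on $N$ samples, their Theorem~2 shows that GD reaches a region of small gradient, and that until then
\begin{equation}\label{eq:old}
\cL(\theta^k)\le\prod_{s<k}\Big(1-\eta\Big(1-\frac{\eta\mathsf L}{2}\Big)\frac{\mu_{{\rm low},s}}{N}\Big)\cL(\theta^0).
\end{equation}
Here $\mathsf L$ is a smoothness constant and $\mu_{{\rm low},s}>0$ is the lower frame bound of the Jacobian at step $s$. Nothing in that theorem prevents $\sum_s\mu_{{\rm low},s}<\infty$, so the loss may stall above zero. Their Corollary~3 bounds $\mu_{{\rm low},s}$ from above by a multiple of $h_{\min}$. This suggests that nearby inputs slow training, but it bounds the training time in neither direction. We ask when $\mu_{{\rm low},s}$ stays bounded below, and how the training time actually depends on $h_{\min}$.

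In this paper, we answer both questions for residual networks whose normalization acts entrywise and saturates. The key observation is that a channel of the residual stream which starts far in the flat part of the normalization stays there in every layer and for all time, whatever the other channels do. Our results are as follows.
\begin{itemize}
\item On the data side, we bound the spectrum of the saturated channels of a random embedding in terms of $h_{\min}$ and the tail of the initial law (Theorem~\ref{thm:data}).
\item On the optimization side, we replace \eqref{eq:old} by $\cL(\theta^k)\le(1-\eta\mu)^k\cL(\theta^0)$ for all $k$, and prove that the iterates converge (Theorem~\ref{thm:main}). No analyticity, dissipativity, or genericity of the data or learning rate is needed. The condition on the initialization can be met at every width $m\ge N$ (Corollary~\ref{cor:N}). Every rotation-invariant heavy-tailed law meets it at large width, with $\mu$ and $\eta$ independent of the width (Corollary~\ref{cor:heavy}). For tail index $\nu$, the rate $\mu$ is of order $h_{\min}^{\nu+1}$ up to logarithms (Corollary~\ref{cor:rate}).
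\item On the lower-bound side, we prove for the full nonlinear dynamics that the exponent $\nu+1$ is optimal, and that Gaussian initialization can require time $h_{\min}^{-N/2+o(1)}$ (Theorem~\ref{thm:lower}). We also separate this dynamics from its linearization (Proposition~\ref{prop:lazy}).
\end{itemize}
The stronger conclusion uses more structure than \eqref{eq:old} does, in both the architecture and the initialization. Remark~\ref{rmk:compare} makes the comparison precise.

\section{Related work}

\textbf{Convergence to Stationary Points.} Besides \citet{wanggu} and \citet{wang26}, \citet{mu26} obtain rates of convergence to stationarity under a generalized smoothness condition. We adopt from \citet{wanggu} the idea of controlling blocks by polynomials. In our proof it has a second use, since exponential saturation dominates every polynomial.

\textbf{Global Convergence with Feature Learning.} The NTK theory \citep{jacot} describes lazy training \citep{lazy}. In the mean-field and maximal-update scalings, the general results on noiseless training state that the limit is optimal \emph{if} the dynamics converges \citep{chizatbach,chen25,petit}. Unconditional rates are known for shallow networks with linearly independent or weakly correlated inputs \citep{chen22,dana}, for deep networks with a single trained layer \citep{chen22}, and for two-layer linear networks \citep{zhangpeyre}. \citet{nguyenmondelli} and \citet{chatterjee} treat specially initialized feedforward networks, with a pyramidal shape and with linearly independent inputs, respectively. For deep mean-field transformers, \citet{herty} require a small initial loss. \citet{tsipory} analyze deep networks with Langevin noise and reach a positive loss floor. To our knowledge, ours is the first unconditional linear rate for noiseless GD on fully trained deep nonlinear networks in the mean-field scaling, with arbitrary distinct inputs and labels.

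\textbf{Protected Features.} The closest idea to ours is due to \citet{caron}. In their shallow networks, neurons with NTK scaling ensure convergence while neurons with a larger scaling learn features. \citet{nguyenhein} show that $N$ hidden units connected to the output remove bad valleys of the loss, and \citet{kawaguchi} obtain convergence by modifying the algorithm. In our setting, all channels have the same scaling and learning rate, and the dynamics itself preserves the required features.

\textbf{Data Separation.} Lower bounds for kernel matrices in terms of separation are well established \citep{oymak20}. The estimate and the power-series argument in Lemma~\ref{lem:sign} are known; see \citet{becchetti} and the references there. The bound on path length under a Polyak--\L{}ojasiewicz (PL) inequality is also standard \citep{oymak19}. We include both proofs.

\section{Preliminary}

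We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the operator norm of a derivative. The largest absolute entry is $\|\cdot\|_\infty$, the entrywise product is $\odot$, and a star denotes the adjoint. Scalar functions act entrywise. Throughout, $K\ge1$ and $p\ge0$.

\subsection{Polynomial regularity}

\begin{definition}[Regular map]
A $C^2$ map $\psi$ between Euclidean spaces is $(K,p)$-regular if $\|\psi(z)\|$, $\|D\psi(z)\|$ and $\|D^2\psi(z)\|$ are at most $K(1+\|z\|)^p$ for all $z$.
\end{definition}

For $C^2$ maps, this combines the poly-boundedness, poly-continuity and poly-smoothness of \citet{wanggu}. Sums, products and compositions of regular maps are regular, with new constants. Hence feedforward, gated and attention blocks built from GELU, SiLU, $\tanh$ or softmax are regular.

\subsection{Saturating normalization}

\begin{definition}[Saturation]
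A $C^2$ function $\tau:\RR\to[-1,1]$ with $|\tau'|,|\tau''|\le K$ is saturating if
$$\omega(H):=\sup_{|z|\ge H}\big(|\tau(z)-\sign z|+|\tau'(z)|\big)\to0\qquad\text{as }H\to\infty.$$
\end{definition}

The main example is $\tanh$, for which $\omega(H)\le6e^{-2H}$. \citet{dyt} proposed a scaled $\tanh$ as a replacement for layer normalization in transformers. Other examples are $\operatorname{erf}$ and $z/\sqrt{z^2+\epsilon^2}$, the entrywise version of the normalization of \citet{wanggu}.

\subsection{Heavy tails}

\begin{definition}[Heavy-tailed law]
The tail of a random vector $w$ is $Q(R)=\PP(\|w\|\ge R)$. Its law is heavy-tailed if $\EE e^{c\|w\|}=\infty$ for every $c>0$.
\end{definition}

A multivariate Student law with $\nu$ degrees of freedom has $Q(R)\asymp R^{-\nu}$ for $R\ge1$. A Gaussian vector multiplied by an independent log-normal gain is heavy-tailed, although all its moments are finite. Mixing an arbitrarily small amount of either into any law makes it heavy-tailed.

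\section{Theory}

In this section, we first relate $h_{\min}=\min_{i\ne i'}\|x_i-x_{i'}\|$ to the saturated channels at initialization (Section~\ref{sec:data}). We then prove global convergence (Section~\ref{sec:opt}) and a lower bound on the training time (Section~\ref{sec:lower}).

\begin{assumption}[Data]\label{as:data}
The inputs $x_1,\dots,x_N\in\RR^d$, $N\ge2$, are distinct and satisfy $\|x_i\|\le1$. The labels $y_i$ are arbitrary vectors.
\end{assumption}

Let $\bar x_i=(x_i,1)$, and let $\bar X$ and $Y$ be the matrices with rows $\bar x_i$ and $y_i$.

\subsection{Minimum distance $h_{\min}$ vs saturated channels}\label{sec:data}

The network embeds the data into $m$ channels, using initial vectors $w_1^0,\dots,w_m^0\in\RR^{d+1}$. The \emph{pattern} of channel $j$ is $\sigma_j=\sign(\bar Xw_j^0)\in\RR^N$, and its \emph{margin} is $\min_i|\ip{w_j^0}{\bar x_i}|$. Define
$$\lambda=\frac{h_{\min}}{27\sqrt{\log 2N}},\qquad \gamma=\frac{\lambda}{2N^2\sqrt{d+1}}.$$

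\begin{theorem}\label{thm:data}
Suppose Assumption~\ref{as:data} holds and the $w_j^0$ are i.i.d.\ from a rotation-invariant law with tail $Q$. For $R>0$, let $\mu_R=\lambda Q(R)/(16N)$, and let $J$ be the set of channels with margin at least $\gamma R$. Then, with probability at least $1-Ne^{-m\mu_R}$,
$$\frac1{Nm}\sum_{j\in J}\sigma_j\sigma_j^\top\succeq4\mu_RI.$$
\end{theorem}

The distance $h_{\min}$ enters twice. The patterns separate the inputs with strength about $h_{\min}$. Moreover, a channel which separates the closest pair with margin one must have norm at least of order $1/h_{\min}$. For fixed $N$, the relevant quantity is therefore $h_{\min}Q(1/h_{\min})$. The proof is in Appendix~\ref{app:data}.

\subsection{Optimization: Global linear convergence beyond the NTK regime}\label{sec:opt}

\textbf{Networks, Loss, and Algorithm.} The residual stream $U_\ell\in\RR^{N\times m}$ has one row per input and one column per channel. For $L\ge0$, we consider
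\begin{equation}\label{eq:net}
\begin{aligned}
U_0&=\bar XW,\\
U_{\ell+1}&=U_\ell+\psi_\ell\big(\vartheta;\tfrac1m\tau(U_\ell)V_\ell^\top\big)B_\ell,\qquad \ell=0,\dots,L-1,\\
F(\theta)&=\psi_L\big(\vartheta;\tfrac1m\tau(U_L)V_L^\top\big).
\end{aligned}
\end{equation}
Block $\ell$ reads the normalized stream through $V_\ell$, applies a map $\psi_\ell$ with inner weights $\vartheta$, and writes back through $B_\ell$. Its inner dimensions are arbitrary. The maps $\psi_\ell$ may depend on the data and may mix rows. This covers attention, with rows representing tokens; Assumption~\ref{as:data} then asks that all tokens be distinct.

Let $w_j,v_{\ell,j},b_{\ell,j},u_{\ell,j}$ be the $j$th columns of $W,V_\ell,B_\ell,U_\ell$. Write $v_j=(v_{\ell,j})_\ell$, $b_j=(b_{\ell,j})_\ell$, $\xi_j=(w_j,v_j,b_j)$ and $\theta=(\vartheta,\xi_1,\dots,\xi_m)$. We minimize $\cL(\theta)=\frac1{2N}\|F(\theta)-Y\|^2$ by GD in the mean-field scaling:
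$$\vartheta^{k+1}=\vartheta^k-\eta\nabla_\vartheta\cL(\theta^k),\qquad \xi_j^{k+1}=\xi_j^k-\eta m\nabla_{\xi_j}\cL(\theta^k).$$
This is $\theta^{k+1}=\theta^k-\eta\nabla\cL(\theta^k)$, where $\nabla\cL$ is the gradient for the norm
$$\|\theta\|_m^2=\|\vartheta\|^2+\frac1m\sum_j\|\xi_j\|^2.$$
Equivalently, it is plain GD in the variables $\vartheta$ and $\xi_j/\sqrt m$. The adjoint $DF^*$ refers to the same norm. We call $\eta k$ the \emph{training time}.

\begin{assumption}[Architecture]\label{as:arch}
The function $\tau$ is saturating, and each $\psi_\ell(\vartheta;Z)$ is $(K,p)$-regular. The output map satisfies $\|(D_Z\psi_L)^*E\|\ge\|E\|$ for all $E$, at every $(\vartheta,Z)$.
\end{assumption}

The last condition holds for the usual linear readout $\psi_L(\vartheta;Z)=Z$. The blocks $\psi_0,\dots,\psi_{L-1}$ need not be small, invertible or nondegenerate.

\begin{assumption}[Remaining weights]\label{as:init}
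We have $\|\vartheta^0\|,\|v_j^0\|,\|b_j^0\|\le K$ for all $j$. The number $\beta\in[0,\infty]$ satisfies
$$\sum_{\ell<L}\sup_{\vartheta,Z}\|\psi_\ell(\vartheta;Z)b^0_{\ell,j}\|_\infty\le\beta\qquad\text{for all }j.$$
\end{assumption}

Every initialization satisfies this assumption with some $K$ and with $\beta=\infty$. We can take $\beta<\infty$ if the hidden blocks are bounded. For arbitrary blocks, we can take $\beta=0$ if the $B_\ell$ start at zero, as in Fixup initialization \citep{fixup}.

We now state the main theorem.

\begin{theorem}\label{thm:main}
There is a constant $C=C(L,p)$ with the following property. Suppose Assumptions~\ref{as:data}--\ref{as:init} hold. Let $\mu>0$ and $\Lambda=N+K+\|Y\|+1/\mu$, and choose $H>0$ with $\omega(H)\le\Lambda^{-C}$. Suppose that a set $J$ of channels, each of margin at least $H+1+\min\{\beta,\Lambda^C\}$, satisfies
\begin{equation}\label{eq:gram}
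\frac1{Nm}\sum_{j\in J}\sigma_j\sigma_j^\top\succeq4\mu I.
\end{equation}
Then, for every $0<\eta\le\Lambda^{-C}$ and every $k\ge0$,
$$\|DF(\theta^k)^*E\|_m^2\ge N\mu\|E\|^2\quad\text{for all }E,\qquad\text{and}\qquad \cL(\theta^k)\le(1-\eta\mu)^k\cL(\theta^0).$$
Moreover, $\theta^k$ converges to a point $\theta^\infty$ with $\cL(\theta^\infty)=0$, and $\|\theta^k-\theta^\infty\|_m\le\sqrt{8\cL(\theta^k)/\mu}$.
\end{theorem}

In the notation of \eqref{eq:old}, the theorem gives $\inf_s\mu_{{\rm low},s}\ge N\mu$. All of its hypotheses can be checked before training, and the learning rate does not depend on a target accuracy. The following corollaries give ways to satisfy them.

\begin{corollary}[Width $N$]\label{cor:N}
Suppose Assumptions~\ref{as:data} and~\ref{as:arch} hold and $m\ge N$. Given any initialization, one can replace $w_1^0,\dots,w_N^0$ by explicit vectors, leaving all other weights unchanged, so that Theorem~\ref{thm:main} applies with $\mu=1/(4Nm)$.
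\end{corollary}

\begin{corollary}[Random initialization]\label{cor:heavy}
Suppose Assumptions~\ref{as:data}--\ref{as:init} hold with $\beta<\infty$, and the $w_j^0$ are i.i.d.\ from a rotation-invariant law. Assume one of the following:
\begin{enumerate}
\item $\tau=\tanh$, and the law is heavy-tailed;
\item $\tau(z)=\tanh(z+\epsilon z^3)$ for some $\epsilon>0$, and the law is Gaussian with any positive variance.
\end{enumerate}
Then there are $\mu,\eta_0>0$, independent of $m$, such that with probability at least $1-Ne^{-m\mu}$ the conclusions of Theorem~\ref{thm:main} hold for every $0<\eta\le\eta_0$.
\end{corollary}

Here the law is fixed before the data are seen, and its scale may be arbitrarily small. For $L=0$ and a linear readout, the corollary gives global convergence of the classical two-layer mean-field model, with no assumption that the dynamics converges and no relation between $N$ and $d$. Polynomial tails make the rate explicit.

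\begin{corollary}[Rate in terms of $h_{\min}$]\label{cor:rate}
In case~1 of Corollary~\ref{cor:heavy}, suppose $Q(R)\ge c_0R^{-\nu}$ for $R\ge1$, where $c_0,\nu>0$. Let $\Lambda_0=N+K+\|Y\|+d+\beta+1/h_{\min}$. Then one can take
$$\mu=\frac{c_1\,h_{\min}^{\nu+1}}{N^{2\nu+1}\,d^{\nu/2}\,(\log2N)^{(\nu+1)/2}\,(\beta+\log\Lambda_0)^{\nu}},\qquad \eta_0=\Lambda_0^{-C_1},$$
where $c_1,C_1>0$ depend only on $L,p,\nu,c_0$.
\end{corollary}

Thus width $\mu^{-1}\log(N/\delta)$ suffices with probability $1-\delta$, and training time $\mu^{-1}\log(1/\varepsilon)$ reduces the loss by a factor $\varepsilon$. If the blocks widen with $m$, so that $K$ is polynomial in $m$, the rate loses a power of $\log m$ and the learning rate loses a power of $m$.

\begin{remark}[Comparison with \eqref{eq:old}]\label{rmk:compare}
The bound \eqref{eq:old} allows normalization of the whole stream vector and holds for almost every initialization. Theorem~\ref{thm:main} does not cover all of that setting, and no zero-loss theorem can. Indeed, the model assumptions behind \eqref{eq:old} survive composing the last block with $\tanh$, after which labels outside $[-1,1]^d$ cannot be fitted. On the other hand, any network $g(\vartheta)$ from that family, evaluated on the data, may be added to the readout as $\psi_L(\vartheta;Z)=Z+g(\vartheta)$. So, by Corollary~\ref{cor:N}, every such network reaches zero loss when trained jointly with one suitably initialized parallel layer of $N$ $\tanh$ units.
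\end{remark}

\begin{remark}[Roles of the residual connection and the normalization]
The residual connection carries the pattern of a channel from the embedding to the readout. The normalization protects that pattern: every gradient which could change the channel has a factor $\tau'(u_{\ell,j})$. No smallness of movement is needed for the inner weights or for the channels outside $J$, and $J$ may be an arbitrarily small fraction of all channels.
\end{remark}

The proof of Theorem~\ref{thm:main} is an induction. While the channels in $J$ are saturated, a PL inequality holds, so the sum of the residual norms over training time is polynomial in $\Lambda$. The total displacement of a saturated channel is then at most $\omega(H)$ times a polynomial in $\Lambda$, apart from the part controlled by $\beta$. This is too small to end the saturation. Complete proofs are in Appendix~\ref{app:opt}.

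\subsection{Lower bound: Small $h_{\min}$ slows down training}\label{sec:lower}

In this section, we show that the dependence on $h_{\min}$ and on the tail is a property of GD itself. We use the simplest instance of \eqref{eq:net},
\begin{equation}\label{eq:two}
f(x)=\frac1m\sum_{j=1}^mv_j\tanh\ip{w_j}{\bar x},\qquad x\in\RR^2,\qquad v_j^0=0,
\end{equation}
where $w_1^0,w_2^0,\dots$ are i.i.d.\ from a rotation-invariant law on $\RR^3$ with tail $Q$. Let $\mathcal D_{q,h}$ be the regular $2q$-gon with alternating labels:
$$x_i=\rho\Big(\cos\frac{\pi i}q,\sin\frac{\pi i}q\Big),\qquad y_i=(-1)^i,\qquad i=1,\dots,2q,\qquad \rho=\frac{h}{2\sin(\pi/(2q))}.$$
Then $N=2q$, $h_{\min}=h$ and $\cL(\theta^0)=1/2$.

\begin{theorem}\label{thm:lower}
For every $q\ge1$ there is $c_q>0$ with the following property. Let $0<h\le c_q$, $1\le R\le1/h$ and $\eta>0$, and train \eqref{eq:two} on $\mathcal D_{q,h}$. If
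$$\eta k\le c_q\min\Big\{(hR)^{-q},\ \frac{R}{Q(R)\log(1/h)}\Big\},$$
then $\lim_{m\to\infty}\cL(\theta^k)\ge\cL(\theta^0)/4$ almost surely.
\end{theorem}

Suppose $Q(R)\asymp R^{-\nu}$, and take $R=h^{-q/(q+\nu+1)}$. Reducing the loss below a quarter of its initial value then requires time at least of order
$$h^{-(\nu+1)\frac{q}{q+\nu+1}}\big/\log(1/h).$$
The exponent tends to $\nu+1$ as $q\to\infty$. Hence Corollary~\ref{cor:rate} fails with $h_{\min}^{\alpha}$ in place of $h_{\min}^{\nu+1}$ for every $\alpha<\nu+1$, even if the constant may depend arbitrarily on $N$, the width may be arbitrarily large, and the learning rate arbitrarily small.

For a Gaussian law, take $R$ to be a large multiple of $\sqrt{\log(1/h)}$. The required time is then at least of order $h^{-N/2}(\log(1/h))^{-N/4}$. So with $\tanh$ and Gaussian initialization, no fixed power of $1/h_{\min}$ bounds the training time for all $N$.

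The same construction confirms that Theorem~\ref{thm:main} applies outside the NTK regime.

\begin{proposition}\label{prop:lazy}
Suppose $0<\EE\|w_1^0\|^2<\infty$. There are $c_2,C_2>0$, depending only on the law, such that the following hold almost surely on $\mathcal D_{1,h}$, for $h\le c_2$ and $\eta\le h^3$.
\begin{enumerate}
\item GD on \eqref{eq:two} has $\lim_{m\to\infty}\cL(\theta^k)<\cL(\theta^0)/4$ for some $k$ with $\eta k\le C_2h^{-1}\log(1/h)$.
\item GD on the linearization of \eqref{eq:two} at $\theta^0$ has limiting loss at least $\cL(\theta^0)/4$ whenever $\eta k\le c_2h^{-2}$.
\end{enumerate}
\end{proposition}

Student laws with $\nu>2$ satisfy the hypotheses of both this proposition and Corollary~\ref{cor:rate}. Both results of this section follow from a symmetry which reduces the residual to one scalar; see Appendix~\ref{app:lower}.

\section{Discussion and conclusion}

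We proved that a few saturated channels make GD converge linearly to zero loss in deep residual networks with general blocks. Heavy-tailed initialization supplies such channels for every dataset of distinct inputs. Its tail index determines the worst-case exponent of $h_{\min}$ in the training time, which makes the benefit of well-separated data quantitative in both directions.

Several questions remain. For $\tanh$ with Gaussian initialization, we prove that training can be slow, but not whether it always converges. We do not treat normalization of the whole stream vector. Our learning rate is polynomially small and has not been optimized, so sharpness refers to the training time $\eta k$ and not to the number of steps. Finally, our results concern the training loss only.

\begin{thebibliography}{99}\small
\bibitem[Becchetti et al.(2026)]{becchetti} L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
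\bibitem[Caron et al.(2023)]{caron} F. Caron, F. Ayed, P. Jung, H. Lee, J. Lee, H. Yang. Over-parameterised shallow neural networks with asymmetrical node scaling: global convergence guarantees and feature learning. arXiv:2302.01002, 2023.
\bibitem[Chatterjee(2022)]{chatterjee} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.
\bibitem[Chen et al.(2022)]{chen22} Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.
\bibitem[Chen et al.(2025)]{chen25} Z. Chen, G. Yang, Q. Zhao, Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. ICML, 2025.
\bibitem[Chizat and Bach(2018)]{chizatbach} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
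\bibitem[Chizat et al.(2019)]{lazy} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem[Dana et al.(2025)]{dana} L. Dana, F. Bach, L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977, 2025.
\bibitem[Herty and Liu(2026)]{herty} M. Herty, H. Liu. A mean-field theory of transformers: well-posedness of the coupled data--parameter dynamics and global convergence of training. arXiv:2608.25055, 2026.
\bibitem[Jacot et al.(2018)]{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem[Kawaguchi and Sun(2021)]{kawaguchi} K. Kawaguchi, Q. Sun. A recipe for global convergence guarantee in deep neural networks. arXiv:2104.05785, 2021.
\bibitem[Mu and Klabjan(2026)]{mu26} S. Mu, D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479, 2026.
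\bibitem[Nguyen and Mondelli(2020)]{nguyenmondelli} Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
\bibitem[Nguyen et al.(2019)]{nguyenhein} Q. Nguyen, M. C. Mukkamala, M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. ICLR, 2019.
\bibitem[Oymak and Soltanolkotabi(2019)]{oymak19} S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem[Oymak and Soltanolkotabi(2020)]{oymak20} S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.
\bibitem[Petit et al.(2026)]{petit} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
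\bibitem[Tropp(2012)]{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem[Tsipory et al.(2026)]{tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
\bibitem[Wang(2026)]{wang26} Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364, 2026.
\bibitem[Wang and Gu(2025)]{wanggu} Y. Wang, S. Gu. Data uniformity improves training efficiency and more, with a convergence framework beyond the NTK regime. arXiv:2506.24120, 2025.
\bibitem[Zhang et al.(2019)]{fixup} H. Zhang, Y. N. Dauphin, T. Ma. Fixup initialization: residual learning without normalization. ICLR, 2019.
\bibitem[Zhang and Peyr\'e(2026)]{zhangpeyre} S. Zhang, G. Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
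\bibitem[Zhu et al.(2025)]{dyt} J. Zhu, X. Chen, K. He, Y. LeCun, Z. Liu. Transformers without normalization. CVPR, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Minimum distance and saturated channels: proof of Theorem~\ref{thm:data}}\label{app:data}

Let $\zeta$ be uniform on the unit sphere of $\RR^{d+1}$, and let $\sigma=\sign(\bar X\zeta)$. We use the matrix Chernoff inequality \citep{tropp} in the following form. If $M_1,\dots,M_m$ are independent symmetric $N\times N$ matrices with $0\preceq M_j\preceq bI$ and $\sum_j\EE M_j\succeq aI$, then $\sum_jM_j\succeq\frac a2I$ with probability at least $1-Ne^{-a/(8b)}$.

\begin{proof}[Proof of Theorem~\ref{thm:data}]
By rotation invariance, we may write $w_j^0=\|w_j^0\|\zeta$ with independent factors. Let $\mathcal G$ be the event that $|\ip{\zeta}{\bar x_i}|\ge\gamma$ for all $i$. Since $\|\bar x_i\|\ge1$, Lemma~\ref{lem:ball} below gives
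$$\PP(\mathcal G^c)\le N\gamma\sqrt{d+1}=\frac{\lambda}{2N}.$$
If $\mathcal G$ holds and $\|w_j^0\|\ge R$, then $j\in J$. Since $\sigma\sigma^\top\preceq NI$, Lemma~\ref{lem:sign} below yields
$$\EE\big[\mathbf 1_{j\in J}\,\sigma_j\sigma_j^\top\big]\succeq Q(R)\big(\lambda-N\PP(\mathcal G^c)\big)I\succeq8N\mu_RI.$$
Apply the Chernoff inequality with $a=8Nm\mu_R$ and $b=N$.
\end{proof}

\begin{lemma}\label{lem:ball}
For every unit vector $e$ and every $t\ge0$, we have $\PP(|\ip\zeta e|\le t)\le t\sqrt{d+1}$.
\end{lemma}
\begin{proof}
We may assume $t\le1$. For $d=1$ the probability is $\frac2\pi\arcsin t\le t$. For $d\ge2$ the density of $\ip\zeta e$ is at most $\Gamma(\frac{d+1}2)/(\sqrt\pi\,\Gamma(\frac d2))\le\sqrt{d/(2\pi)}$.
\end{proof}

\begin{lemma}\label{lem:sign}
We have $\EE\,\sigma\sigma^\top\succeq\lambda I$.
\end{lemma}
\begin{proof}
Write $h=h_{\min}\le2$, and let $A$ be the Gram matrix of the unit vectors $\bar x_i/\|\bar x_i\|$. For $i\ne i'$,
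$$1-A_{ii'}^2=\frac{\|x_i-x_{i'}\|^2+\|x_i\|^2\|x_{i'}\|^2-\ip{x_i}{x_{i'}}^2}{\|\bar x_i\|^2\|\bar x_{i'}\|^2}\ge\frac{h^2}4.$$
A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Therefore
$$\EE\,\sigma\sigma^\top=\frac2\pi\arcsin A=\frac2\pi\sum_{n\ge0}a_nA^{\odot(2n+1)},\qquad a_n=\frac{\binom{2n}n}{4^n(2n+1)}.$$
All terms are positive semidefinite by the Schur product theorem, and $a_n\ge n^{-3/2}/6$ for $n\ge1$.

Let $n_0=\lceil4h^{-2}\log2N\rceil\le8h^{-2}\log2N$. For $n\ge n_0$, the matrix $A^{\odot(2n+1)}$ has unit diagonal and off-diagonal entries of modulus at most $1/(2N)$. By Gershgorin's theorem, it dominates $I/2$. The smallest eigenvalue of the sum is thus at least
$$\frac1\pi\sum_{n\ge n_0}a_n\ge\frac1{3\pi\sqrt{n_0}}\ge\lambda.\qedhere$$
\end{proof}

\section{Optimization: proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:N}--\ref{cor:rate}}\label{app:opt}

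Written by channels, the network is
$$u_{0,j}=\bar Xw_j,\qquad Z_\ell=\frac1m\sum_j\tau(u_{\ell,j})v_{\ell,j}^\top,\qquad P_\ell=\psi_\ell(\vartheta;Z_\ell),\qquad u_{\ell+1,j}=u_{\ell,j}+P_\ell b_{\ell,j},$$
with $F=P_L$. Let $E_\ell$, $G_\ell$ and $\delta_{\ell,j}/m$ be the backpropagated gradients of $\cL$ with respect to $P_\ell$, $Z_\ell$ and $u_{\ell,j}$. The chain rule gives $E_L=(F-Y)/N$ and
\begin{equation}\label{eq:back}
G_\ell=(D_Z\psi_\ell)^*E_\ell,\qquad
\delta_{\ell,j}=\sum_{l=\ell}^L\tau'(u_{l,j})\odot(G_lv_{l,j}),\qquad
E_\ell=\frac1m\sum_j\delta_{\ell+1,j}b_{\ell,j}^\top\quad(\ell<L).
\end{equation}
The gradients with respect to the parameters are $\nabla_\vartheta\cL=\sum_\ell(D_\vartheta\psi_\ell)^*E_\ell$ and
\begin{equation}\label{eq:grad}
m\nabla_{v_{\ell,j}}\cL=G_\ell^\top\tau(u_{\ell,j}),\qquad
m\nabla_{b_{\ell,j}}\cL=P_\ell^\top\delta_{\ell+1,j},\qquad
m\nabla_{w_j}\cL=\bar X^\top\delta_{0,j}.
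\end{equation}

\subsection{Polynomial bounds that do not involve the embedding}

Let $e(\theta)=\|F(\theta)-Y\|$, and define
\begin{align*}
r_2(\theta)&=N+K+\|Y\|+\Big(\|\vartheta\|^2+\frac1m\sum_j\big(\|v_j\|^2+\|b_j\|^2\big)\Big)^{1/2},\\
r_\infty(\theta)&=N+K+\|Y\|+\|\vartheta\|+\max_j\|v_j\|+\max_j\|b_j\|.
\end{align*}
Then $2\le r_2\le r_\infty$, and neither quantity depends on $W$.

\begin{lemma}\label{lem:poly}
Under Assumptions~\ref{as:data} and~\ref{as:arch}, there is $c=c(L,p)\ge1$ such that, for all $\theta$, $\ell$ and $j$:
\begin{enumerate}
\item[(a)] $e\le r_2^c$ and $\|P_\ell\|\le r_2^c$;
\item[(b)] $\|\nabla_\vartheta\cL\|\le r_2^c\,e$ and $\|m\nabla_{v_j}\cL\|\le r_2^c\,e$;
\item[(c)] $\|m\nabla_{w_j}\cL\|+\|m\nabla_{b_j}\cL\|\le r_2^c\,e\,\|v_j\|\max_l\|\tau'(u_{l,j})\|_\infty$;
\item[(d)] $|D^2\cL(\theta)[\dot\theta,\dot\theta]|\le r_\infty^c\|\dot\theta\|_m^2$ for all $\dot\theta$.
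\end{enumerate}
\end{lemma}

\begin{proof}
Say that a quantity is \emph{controlled by $r$} if it is at most a power of $r$ whose exponent depends only on $L$ and $p$. For $r\ge2$, sums and products of a bounded number of controlled quantities are controlled.

Since $|\tau|\le1$, we have $\|Z_\ell\|\le\sqrt N\,r_2$. By regularity, $P_\ell$ and the first two derivatives of $\psi_\ell$ at $(\vartheta,Z_\ell)$ are controlled by $r_2$. This proves (a).

From \eqref{eq:back} and the Cauchy--Schwarz inequality,
$$\|\delta_{\ell,j}\|\le\|v_j\|\max_l\|\tau'(u_{l,j})\|_\infty\sum_{l\ge\ell}\|G_l\|,\qquad \|E_\ell\|\le Kr_2^2\sum_{l>\ell}\|G_l\|\quad(\ell<L).$$
By downward induction on $\ell$, both $\|E_\ell\|$ and $\|G_\ell\|$ are at most $e$ times a quantity controlled by $r_2$. Parts (b) and (c) now follow from the gradient formulas and $\|\bar X\|\le\sqrt{2N}$.

For (d), let $\|\dot\theta\|_m=1$, and let dots denote derivatives along the line through $\theta$ in direction $\dot\theta$. Suppressing the layer index,
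\begin{align*}
\dot Z&=\frac1m\sum_j\Big[(\tau'(u_j)\odot\dot u_j)v_j^\top+\tau(u_j)\dot v_j^\top\Big],\\
\ddot Z&=\frac1m\sum_j\Big[\big(\tau''(u_j)\odot\dot u_j\odot\dot u_j+\tau'(u_j)\odot\ddot u_j\big)v_j^\top+2(\tau'(u_j)\odot\dot u_j)\dot v_j^\top\Big],\\
\dot P&=D\psi[(\dot\vartheta,\dot Z)],\qquad \ddot P=D^2\psi[(\dot\vartheta,\dot Z),(\dot\vartheta,\dot Z)]+D_Z\psi[\ddot Z].
\end{align*}
Put $A_\ell=(\frac1m\sum_j\|\dot u_{\ell,j}\|^2)^{1/2}$ and $A'_\ell=\frac1m\sum_j\|\ddot u_{\ell,j}\|$. Then $A_0\le\sqrt{2N}$, $A_0'=0$, and
\begin{align*}
\|\dot Z_\ell\|&\le Kr_\infty A_\ell+\sqrt N,& \|\ddot Z_\ell\|&\le Kr_\infty(A_\ell^2+A'_\ell)+2KA_\ell,\\
A_{\ell+1}&\le A_\ell+r_\infty\|\dot P_\ell\|+\|P_\ell\|,& A'_{\ell+1}&\le A'_\ell+r_\infty\|\ddot P_\ell\|+2\|\dot P_\ell\|.
\end{align*}
By upward induction on $\ell$, all these quantities are controlled by $r_\infty$. So is the absolute value of $\ddot\cL=(\|\dot P_L\|^2+\ip{F-Y}{\ddot P_L})/N$.
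\end{proof}

\subsection{Persistence of saturation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $c$ from Lemma~\ref{lem:poly}, set
$$M=2\Lambda(3\Lambda)^c,\quad \Lambda_1=M(3\Lambda+M)^c,\quad \Lambda_2=\Lambda_1(K+\Lambda_1),\quad \Lambda_3=(\Lambda+3K+2\Lambda_1+K\Lambda_2)^c.$$
Since $\Lambda\ge\max\{2,K\}$, we can choose $C=C(L,p)$ such that
\begin{equation}\label{eq:C}
\Lambda^C\ge\max\{\Lambda,\ \Lambda_3,\ (2+L\Lambda_1)\Lambda_2,\ LK\Lambda_1\}.
\end{equation}
Taking traces in \eqref{eq:gram} gives $\mu\le1$. Hence $\eta\mu\le1$ and $\omega(H)\le1/\Lambda\le\sqrt\mu$.

Write $\cL_s=\cL(\theta^s)$, $e_s=e(\theta^s)$ and $g_s=\|\nabla\cL(\theta^s)\|_m$. We prove by induction that
\begin{equation}\label{eq:ind}
\cL_{s+1}\le\cL_s-\frac\eta2g_s^2\qquad\text{and}\qquad g_s^2\ge2\mu\cL_s
\end{equation}
for all $s$. Fix $k\ge0$, and assume \eqref{eq:ind} for all $s<k$.

\emph{Step 1: the path is bounded.} For $s<k$, \eqref{eq:ind} gives
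\begin{equation}\label{eq:path}
\cL_{s+1}\le(1-\eta\mu)\cL_s,\qquad \sqrt{\cL_s}-\sqrt{\cL_{s+1}}\ge\sqrt{\mu/8}\;\eta g_s.
\end{equation}
The second inequality follows from $\sqrt{\cL_s}-\sqrt{\cL_{s+1}}\ge(\cL_s-\cL_{s+1})/(2\sqrt{\cL_s})$, and is trivial if $\cL_s=0$.

We have $r_2(\theta^0)\le3\Lambda$, so $e_0\le(3\Lambda)^c$. Therefore
$$\sum_{s\le k}\eta e_s\le\frac{2e_0}\mu\le M,\qquad \|\theta^s-\theta^0\|_m\le\sqrt{8\cL_0/\mu}\le M\quad(s\le k).$$
The function $r_2$ is $1$-Lipschitz for $\|\cdot\|_m$, so $r_2(\theta^s)\le3\Lambda+M$ for $s\le k$. It follows that
\begin{equation}\label{eq:budget}
\|P_\ell^s\|\le\Lambda_1\quad(s\le k),\qquad \sum_{s\le k}\eta\,r_2(\theta^s)^c\,e_s\le\Lambda_1.
\end{equation}

\emph{Step 2: the loss descends.} Let $s\le k+1$. By Lemma~\ref{lem:poly}(b) and \eqref{eq:budget}, we have $\|\vartheta^s\|\le K+\Lambda_1$ and $\|v_j^s\|\le K+\Lambda_1$ for every $j$. Lemma~\ref{lem:poly}(c) then gives
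\begin{equation}\label{eq:move}
\|w_j^s-w_j^0\|+\|b_j^s-b_j^0\|\le\Lambda_2\max_{s'<s}\max_\ell\|\tau'(u^{s'}_{\ell,j})\|_\infty,
\end{equation}
where the right side is zero for $s=0$. In particular $\|b_j^s\|\le K+K\Lambda_2$, so $r_\infty(\theta^s)^c\le\Lambda_3$. Since $r_\infty$ is convex, this bound holds on the segment from $\theta^k$ to $\theta^{k+1}$. Taylor's theorem, Lemma~\ref{lem:poly}(d) and $\eta\le1/\Lambda_3$ give the first inequality in \eqref{eq:ind} for $s=k$.

\emph{Step 3: the channels in $J$ stay saturated.} Fix $j\in J$. We show by a second induction, on $s\le k$, that all entries of $\sigma_j\odot u^s_{\ell,j}$ are at least $H$, for every $\ell$. If this holds at all earlier times, then the right side of \eqref{eq:move} is at most $\Lambda_2\omega(H)$. The residual structure gives
$$u^s_{\ell,j}-\bar Xw_j^0=\bar X(w_j^s-w_j^0)+\sum_{l<\ell}P_l^s(b^s_{l,j}-b^0_{l,j})+\sum_{l<\ell}P_l^sb^0_{l,j}.$$
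By \eqref{eq:budget}, Assumption~\ref{as:init} and \eqref{eq:C},
$$\|u^s_{\ell,j}-\bar Xw_j^0\|_\infty\le(2+L\Lambda_1)\Lambda_2\,\omega(H)+\min\{\beta,LK\Lambda_1\}\le1+\min\{\beta,\Lambda^C\}.$$
The assumption on the margin now proves the claim at time $s$.

\emph{Step 4: the Jacobian is bounded below.} Given $E$, put $G=(D_Z\psi_L)^*E$, evaluated at $\theta^k$. Then $\|G\|\ge\|E\|$. As in \eqref{eq:grad}, the $v_{L,j}$-component of $DF(\theta^k)^*E$ is $G^\top\tau(u^k_{L,j})$. By Step~3, $\|\tau(u^k_{L,j})-\sigma_j\|\le\sqrt N\omega(H)\le\sqrt{N\mu}$ for $j\in J$. The triangle inequality and \eqref{eq:gram} give
$$\|DF(\theta^k)^*E\|_m\ge\Big(\frac1m\sum_{j\in J}\|G^\top\sigma_j\|^2\Big)^{1/2}-\sqrt{N\mu}\,\|G\|\ge\sqrt{N\mu}\,\|G\|\ge\sqrt{N\mu}\,\|E\|.$$
Taking $E=(F(\theta^k)-Y)/N$ yields $g_k^2\ge2\mu\cL_k$. This completes the induction.

Step~4 and \eqref{eq:path} therefore hold at all times, which proves the two displayed bounds of the theorem. Summing the second inequality in \eqref{eq:path} gives
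$$\sum_{s\ge k}\|\theta^{s+1}-\theta^s\|_m\le\sqrt{8\cL_k/\mu}.$$
So the iterates converge, and their limit has zero loss by continuity.
\end{proof}

\subsection{Verification of the initial condition}

\begin{proof}[Proof of Corollary~\ref{cor:N}]
Enlarge $K$ so that Assumption~\ref{as:init} holds with $\beta=\infty$. Choose $a\in\RR^d$ such that the numbers $t_i=\ip a{x_i}$ are distinct, and relabel the data so that they increase. Choose thresholds $t'_1<t_1<t'_2<\dots<t'_N<t_N$, and set $w_j^0=R(a,-t'_j)$ for $j\in J=\{1,\dots,N\}$.

The $i$th entry of $\sigma_j$ is $1$ for $i\ge j$ and $-1$ otherwise. For $z\in\RR^N$, we thus have $2z_j=\ip{\sigma_j-\sigma_{j+1}}z$ for $j<N$, and $2z_N=\ip{\sigma_N+\sigma_1}z$. Squaring and summing gives $\|z\|^2\le\sum_{j\in J}\ip{\sigma_j}z^2$. This is \eqref{eq:gram} with $\mu=1/(4Nm)$. The margins are proportional to $R$, while $\Lambda$ and $H$ do not depend on $R$. It remains to take $R$ large.
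\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
By Theorems~\ref{thm:data} and~\ref{thm:main}, it suffices to find $R$ such that $H=\gamma R-\beta-1$ is positive and
\begin{equation}\label{eq:need}
\omega(H)\Big(N+K+\|Y\|+\frac{16N}{\lambda Q(R)}\Big)^C\le1.
\end{equation}
This condition does not involve $m$. We then take $\mu=\mu_R$ and $\eta_0=\Lambda^{-C}$.

In case~1, the left side of \eqref{eq:need} is $O(e^{-2\gamma R}Q(R)^{-C})$ as $R\to\infty$. There are arbitrarily large $R$ with $Q(R)\ge e^{-\gamma R/C}$, since otherwise some exponential moment would be finite. Along these $R$, the left side tends to zero. In case~2, $\log(1/Q(R))=O(R^2)$ and $\omega(H)=O(e^{-2\epsilon H^3})$, so it again tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $A\ge1$, take $H=A\log\Lambda_0$ and $R=(H+\beta+1)/\gamma\ge1$. Then
$$\mu_R\ge\mu':=\frac{c_0\lambda\gamma^\nu}{16N(H+\beta+1)^\nu}.$$
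Inserting $\lambda$ and $\gamma$, we see that $\mu'$ is at least the stated value of $\mu$, with $c_1=c'A^{-\nu}$ and $c'=c'(\nu,c_0)>0$. For this $\mu$, we have $\Lambda\le A^\nu\Lambda_0^{c''}$, where $c''=c''(\nu,c_0)$. Hence
$$\omega(H)\Lambda^C\le6A^{\nu C}\Lambda_0^{c''C-2A}.$$
Since $\Lambda_0\ge2$, this is at most $1$ for a large $A=A(L,p,\nu,c_0)$. Also $\Lambda^{-C}\ge\Lambda_0^{-C_1}$ for a suitable $C_1$. Theorems~\ref{thm:data} and~\ref{thm:main} now apply, because $\mu\le\mu_R$.
\end{proof}

\section{Lower bound: proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:lazy}}\label{app:lower}

There are no residual blocks in this section, and we write $w=(a,b)$ with slope $a\in\RR^2$ and bias $b\in\RR$. We take $h$ small enough that $\rho\le qh/2\le1$ and $\log(1/h)\ge1$. Define
$$g(w)=\frac1N\sum_{i=1}^Ny_i\tanh(\ip a{x_i}+b).$$
Then $|g|\le1$ and $\|\nabla g\|\le\sqrt2$.

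\subsection{Reduction to a scalar residual}

\begin{lemma}\label{lem:limit}
Let $w^0$ have the initial law, let $v^0=0$, and define
\begin{equation}\label{eq:mf}
\begin{gathered}
\alpha_k=\EE[v^kg(w^k)],\qquad \eta_k=\eta(1-\alpha_k),\\
v^{k+1}=v^k+\eta_kg(w^k),\qquad w^{k+1}=w^k+\eta_kv^k\nabla g(w^k).
\end{gathered}
\end{equation}
For each $k$, almost surely $F(\theta^k)\to\alpha_kY$ as $m\to\infty$. In particular, $\cL(\theta^k)\to(1-\alpha_k)^2/2$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. After $k$ steps, the state of channel $j$ is a function of $w_j^0$ and of the residuals $\mathbf r_m=(F(\theta^s)-Y)_{s<k}$. Thus
$$F(\theta^k)=\frac1m\sum_j\Phi_k(w_j^0;\mathbf r_m)$$
for a function $\Phi_k$ that does not depend on $m$. On bounded sets of $\mathbf r$, the output weights at times up to $k$ are bounded. Since $\tanh$ and $\tanh'$ are bounded and Lipschitz, $\Phi_k(w;\mathbf r)$ is bounded and Lipschitz in $\mathbf r$ on such sets, uniformly in $w$.

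By the induction hypothesis, $\mathbf r_m\to((\alpha_s-1)Y)_{s<k}$. A channel driven by these limiting residuals follows \eqref{eq:mf}. The strong law of large numbers therefore gives $F(\theta^k)\to\bar F:=\EE[v^k\tanh(\bar Xw^k)]$.

Let $O$ rotate $a$ by $\pi/q$ and fix $b$. With indices modulo $N$, we have $\ip{Ow}{\bar x_{i+1}}=\ip w{\bar x_i}$. Hence $g(Ow)=-g(w)$ and $\nabla g(Ow)=-O\nabla g(w)$. In \eqref{eq:mf}, replacing $w^0$ by $Ow^0$ therefore replaces $(v^k,w^k)$ by $(-v^k,Ow^k)$. The initial law is invariant under $O$, so $\bar F_{i+1}=-\bar F_i$. Thus $\bar F$ is a multiple of $Y$, with coefficient $\ip{\bar F}Y/N=\alpha_k$.
\end{proof}

\subsection{Slow training}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, $C_q$ denotes constants depending only on $q$. Put $\varepsilon=(hR)^q$ and $H=\frac q2\log(1/h)$. We first identify two regions in which $g$ is nearly flat.

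A polynomial of degree less than $q$, restricted to a circle, has only frequencies of modulus less than $q$. Its values at the $x_i$ are therefore orthogonal to $Y$. Expand $\tanh$ and $\tanh'$ around $b$, and use that all derivatives of $\tanh$ are bounded on $\RR$. In the sums defining $g$ and $\nabla_ag$, the terms of degree less than $q$ in $x_i$ cancel. This leaves $|g|\le C_q(\rho\|a\|)^q$ and $\|\nabla_ag\|\le C_q\rho^q\|a\|^{q-1}$. Since $R\ge1$,
\begin{equation}\label{eq:regA}
|g|,\ \|\nabla_ag\|\le C_q\varepsilon\qquad\text{if }\|a\|\le2R.
\end{equation}
If $|b|\ge\rho\|a\|+H$, then all the numbers $\ip a{x_i}+b$ have the same sign and modulus at least $H$. Since $\sum_iy_i=0$ and $e^{-2H}=h^q\le\varepsilon$,
\begin{equation}\label{eq:regB}
|g|,\ \|\nabla g\|\le C_q\varepsilon\qquad\text{if }|b|\ge\rho\|a\|+H.
\end{equation}

We now show by induction that $|\alpha_k|\le1/2$ whenever $t=\eta k$ obeys the bound in the theorem. Assume $|\alpha_s|\le1/2$ for $s<k$. Then $\eta_s>0$ and $\sum_{s<k}\eta_s\le2t$. We distinguish three cases for $w^0$.

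\emph{Case 1: $\|a^0\|\le R$.} Let $s\le k$. If the iterates before time $s$ lie in the region of \eqref{eq:regA}, then
$$|v^s|\le C_qt\varepsilon,\qquad \|a^s-a^0\|\le C_q(t\varepsilon)^2.$$
Since $t\varepsilon\le c_q$, the last quantity is at most $1/2$ if $c_q$ is small. So the iterates never leave the region up to time $k$, and $|v^k|\le C_qt\varepsilon$.

\emph{Case 2: $|b^0|\ge\rho\|a^0\|+H+1$.} The same argument with \eqref{eq:regB} gives $\|w^s-w^0\|\le1/2$, which keeps $w^s$ in that region. Again $|v^k|\le C_qt\varepsilon$.

\emph{Case 3: neither condition holds.} Here we use only $|v^k|\le2t$. In this case $\|w^0\|\ge R$ and
$$\frac{|b^0|}{\|w^0\|}\le\rho+\frac{H+1}R\le\frac{C_q\log(1/h)}R,$$
because $h\le1/R$. By rotation invariance and Lemma~\ref{lem:ball}, this case has probability at most $C_qQ(R)\log(1/h)/R$.

Combining the cases with $|g|\le1$, we obtain
$$|\alpha_k|\le C_qt\varepsilon+C_qt\,\frac{Q(R)\log(1/h)}R\le2C_qc_q\le\frac12$$
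for small $c_q$. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\subsection{Separation from the linearized dynamics}

\begin{proof}[Proof of Proposition~\ref{prop:lazy}]
Here $\rho=h/2$, and only the first coordinate of the slope matters. We call it $a$, so that
$$g=\tfrac12\big(\tanh(b+\rho a)-\tanh(b-\rho a)\big).$$
The function $g$ has the sign of $a$, and $\partial_ag>0$. For $a>0$, we have $b\,\partial_bg\le0$ and $|\partial_bg|\le1/2$.

\emph{Part 1.} Choose $a_*>0$ and $b_*\ge1$ such that the event $\mathcal E=\{a^0\ge a_*,\ |b^0|\le b_*\}$ has positive probability. Let $\kappa=\sech^2(b_*+1)$. For $|b|\le b_*$ and $a\ge0$,
\begin{equation}\label{eq:kappa}
g\ge\kappa\min\{\rho a,1\},\qquad\text{and}\qquad \partial_ag\ge\kappa\rho\ \text{ if }\rho a\le1.
\end{equation}
Set $T=16\log(1/h)/(\kappa h)$ and $k_1=\lceil T/\eta\rceil$. For small $h$, we have $2\eta k_1\le4T$.

Suppose, for a contradiction, that $\alpha_s\le1/2$ for all $s\le2k_1$. Then $\eta_s\ge\eta/2$. By induction in \eqref{eq:mf}, $|a^s|$ is nondecreasing, and $a^s$, $v^s$ and $g(w^s)$ all have the sign of $a^0$ or vanish. Hence $v^sg(w^s)\ge0$, and so $\alpha_s\ge0$, $\eta_s\le\eta$ and $|v^s|\le4T$.

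On $\mathcal E$, each step moves $b$ in the direction of zero by at most $2\eta T\le1$. Thus $|b^s|\le b_*$ throughout. While $\rho a^s\le1$, \eqref{eq:kappa} gives
$$v^{s+1}+a^{s+1}\ge(1+\eta\kappa\rho/2)(v^s+a^s).$$
If $\rho a^{k_1}\le1$, it follows that
$$a_*h^{-2}=a_*e^{\kappa\rho T/4}\le v^{k_1}+a^{k_1}\le4T+2/h,$$
which is false for small $h$. Hence $g(w^s)\ge\kappa$ on $\mathcal E$ for $k_1\le s\le2k_1$, and $v^{2k_1}\ge\kappa T/2$ there. Then $\alpha_{2k_1}\ge\PP(\mathcal E)\kappa^2T/2>1/2$ for small $h$, a contradiction.

Let $k\le2k_1$ be the first index with $\alpha_k>1/2$. The bounds $0<\eta_{k-1}\le\eta$ and $|v^{k-1}|\le4T$ still hold. So
$$|\alpha_k-\alpha_{k-1}|\le\eta(1+32T^2)\le\frac12$$
for $\eta\le h^3$ and small $h$. Thus $\alpha_k\in(1/2,1]$, and Lemma~\ref{lem:limit} proves Part~1.

\emph{Part 2.} At $v_j=0$, the derivative of $F$ with respect to $w_j$ vanishes. The linearized model therefore trains only the $v_j$. The proof of Lemma~\ref{lem:limit} applies with $w^k=w^0$, and gives
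$$1-\alpha_k=\big(1-\eta\,\EE g(w^0)^2\big)^k.$$
Since $|g(w)|\le\rho\|w\|$, Bernoulli's inequality yields $1-\alpha_k\ge1-\eta k\rho^2\EE\|w^0\|^2\ge1/2$ whenever $\eta k\le c_2h^{-2}$, for small $c_2$.
\end{proof}

\end{document}
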